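\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mfB}{\mathfrak{B}}
\newcommand{\sB}{\mathsf{B}_1}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\bx}{\mathbf{x}}

\title{The cost of approximating unstable optimal filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

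\begin{document}
\maketitle

\begin{abstract}
Stability is the usual route to approximations of an optimal filter that stay accurate over time at a fixed cost per step. We prove converse results, for positive bounded likelihoods and any fixed sequence of observations. Suppose that the transition kernels have no atoms and that the filter is unstable. Consider any algorithm, deterministic or random, that learns the likelihoods by evaluating them. If it is sufficiently accurate for all priors and all likelihoods within a fixed factor of the nominal ones, then it needs order $t^2$ evaluations by time $t$, for infinitely many $t$. This order is attained on a class of block models. For kernels without atoms we also obtain a dichotomy: except at one critical value of the factor, the worst-case cost of filtering over a window is either bounded or at least quadratic in the length of the window. For the bootstrap particle filter with multinomial resampling we need neither a perturbation nor a condition on the kernels: if it converges uniformly over time for each prior, then the filter is weakly stable.
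\end{abstract}

\section{Introduction}

\subsection{State space models and the cost of filtering}

A state space model describes a Markov chain $\{X_t\}_{t\ge0}$, the \emph{signal}, which is seen only through noisy observations $\{Y_t\}_{t\ge1}$. Once the observations are fixed, the model reduces to a triple $\mS=\{\pi_0,\kappa,g\}$. Here $\pi_0$ is the prior, $\kappa=\{\kappa_t\}$ are the transition kernels and $g=\{g_t\}$ are the likelihoods, or \emph{potentials}. The \emph{optimal filter} $\pi_t=\Phi_{t|0}(\pi_0)$ is the law of $X_t$ given the first $t$ observations.

The filter can rarely be computed exactly, and one turns to numerical schemes such as particle filters \cite{GSS}. A filter has to run for as long as data keep arriving. The basic question about any scheme is therefore whether it can keep a prescribed accuracy at a fixed cost per time step.

\subsection{Stability and uniform approximation}

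A filter is \emph{stable} if $\Phi_{t|0}(\mu)$ and $\Phi_{t|0}(\nu)$ merge as $t\to\infty$, whatever the priors $\mu$ and $\nu$. Del Moral and Guionnet \cite{DG} showed that a uniform version of this property makes particle filters converge uniformly over time. Much later work seeks such estimates under weaker hypotheses \cite{LO,HC,vH,Wh,DMO}. For recent results on non-compact spaces, see \cite{CDM,DGe,DGJ}. These papers give sufficient conditions.

Crisan, L\'opez-Yela and M\'iguez \cite{CLM} construct stable approximations of filters that may be unstable. Their motivation \cite[Section 1.2]{CLM} is the converse principle, which they state without proof: the cost of approximating an unstable filter has to grow with time.

Several negative results support this principle. Chopin \cite{Ch} shows that the asymptotic variance of resampling schemes diverges for static parameters. Caffarel, Del Moral and de Montella \cite{CDM} show that any fixed number of particles eventually fails in certain linear Gaussian models with transient dynamics. Golowich et al.\ \cite{Go} construct problems on which particle methods without look-ahead need order $\log t/\log\log t$ particles. These results concern particular models and particular kinds of algorithm. We know of no earlier lower bound that starts from instability alone and applies to every algorithm.

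The principle has to be formulated with care. On a finite state space the exact filter has a fixed cost per step, whether it is stable or not. If the potentials are constant, independent copies of the signal approximate the filter uniformly over time, whatever the kernels. Finally, an algorithm designed for a single model and a single observation record may have the answers built in.

\subsection{Contributions}

We ask an algorithm to work for all potentials within a factor $e^{\pm r}$ of the nominal ones, where $r>0$ may be as small as we please. The algorithm knows the nominal model, and has unlimited memory, arithmetic and randomness. It pays only for evaluating the actual potentials. Potentials are positive and bounded throughout. Our results are the following.

\begin{itemize}
\item[(i)] \emph{A lower bound for all algorithms.} Suppose that the signal has atomless marginals and that $r\le1$. Every algorithm with $n$ evaluations has, on some admissible model, an error at time $t$ of at least
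\[
\frac{\Delta}{20}\,\min\Big\{1,\frac{rt}{\sqrt n}\Big\},
\]
where $\Delta$ measures how much the nominal filter still remembers of $X_0$ (Theorem \ref{thMain}). While $\Delta$ stays away from zero, the cost per step of high accuracy must grow linearly. Under two regularity conditions, it still grows polynomially if the perturbations have a prescribed finite smoothness (Theorem \ref{thSmooth}).

\item[(ii)] \emph{One model defeats every tuning of a scheme.} In the same setting, suppose that $\Delta$ does not tend to zero. Given countably many online schemes with sublinear cost per step, there is a single admissible model on which all of them have errors above a common positive level, infinitely often (Theorem \ref{thSingle}).

\item[(iii)] \emph{A dichotomy.} For kernels without atoms there is a critical radius $r_*\in[0,\infty]$, defined in terms of stability alone. Consider the cost of filtering over a window, in the worst case over priors, starting times and test functions. It is bounded if $r<r_*$. At high enough accuracy it is at least quadratic in the length of the window if $r>r_*$ (Theorem \ref{thGap}). For a class of block models the quadratic order is exact (Proposition \ref{propBlock}).

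\item[(iv)] \emph{Resampling fails on the nominal model itself.} If the bootstrap filter with multinomial resampling converges uniformly over time for each prior, then the filter is weakly stable (Corollary \ref{corWeak}). The kernels are arbitrary, and no uniformity in the prior is assumed. Under an assumption on the potentials, the underlying inequality holds for every unbiased resampling rule (Theorem \ref{thResample}).
\end{itemize}

The idea behind (i) is that a suitable change of order $1/t$ in each potential moves an unstable filter by a fixed amount. This change can be hidden in the bias of a field of random signs, and detecting a bias of order $1/t$ takes order $t^2$ samples. Random signs on small cells go back to Bakhvalov \cite{Ba}; see \cite{MN,GLL} for related lower bounds with unnormalised densities. The testing step is Le Cam's method \cite[Chapter 2]{Ts}. Result (iv) combines Nummelin's splitting \cite{Nu} with the familiar loss of diversity under resampling \cite{JMR}.

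\subsection{Organisation of the paper}

Section \ref{sModels} defines the models, their memory and the algorithms. The lower bounds are proved in Section \ref{sLower}, and Section \ref{sUniform} draws their consequences for uniform approximation. Section \ref{sExample} gives examples and a matching upper bound. Particle filters are treated in Section \ref{sParticles}, and Section \ref{sConclusions} concludes. Three proofs are deferred to the appendices.

\subsection{Notation}

\begin{itemize}
\item The state space $\mX$ is a Borel subset of $\Real^d$. We write $\sB$ for the set of Borel functions $f:\mX\to[0,1]$, and $\Ind_A$ for the indicator of $A$.
\item $(f,\mu):=\int f\,\sd\mu$, and $D_{tv}(\mu,\nu):=\sup_{f\in\sB}|(f,\mu)-(f,\nu)|$.
\item For a kernel $\kappa$, we write $\kappa\mu:=\int\kappa(\cdot|x)\mu(\sd x)$. The kernel \emph{has no atoms} if $\kappa(\{x'\}|x)=0$ for all $x,x'$.
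\item Measures $\mu,\nu$ are \emph{comparable} if $K^{-1}\nu\le\mu\le K\nu$ for some finite $K$.
\item $x_{k:t}:=(x_k,\ldots,x_t)$.
\end{itemize}

\section{State space models, filters and algorithms}\label{sModels}

\subsection{The optimal filter}

Let $\mS=\{\pi_0,\kappa,g\}$, where each $g_t:\mX\to(0,\infty)$ is a bounded Borel function. The prediction-update operators are given by
\[
(f,\Phi_t(\mu)):=\frac{(fg_t,\kappa_t\mu)}{(g_t,\kappa_t\mu)},\qquad
\Phi_{t|k}:=\Phi_t\circ\cdots\circ\Phi_{k+1},
\]
with $\Phi_{t|t}$ the identity, and $\pi_t:=\Phi_{t|0}(\pi_0)$. The \emph{smoothing law} is the probability measure
\[
\Prob_t(\sd x_{0:t})\propto\pi_0(\sd x_0)\prod_{k=1}^t g_k(x_k)\kappa_k(\sd x_k|x_{k-1}),
\]
and $\E_t$ is its expectation. Under $\Prob_t$, the path $X_{0:t}$ is a Markov chain and $X_t$ has law $\pi_t$. When $t$ and $f\in\sB$ are fixed, we write
\begin{equation}\label{eqPhi}
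m:=(f,\pi_t),\qquad \phi_k(x):=(f,\Phi_{t|k}(\delta_x)),\qquad\text{so that}\quad
\E_t[f(X_t)|X_{0:k}]=\phi_k(X_k).
\end{equation}

\subsection{Stability and memory}

We use the terminology of \cite{CLM}. The filter is \emph{stable} if
$D_{tv}(\Phi_{t|0}(\mu),\Phi_{t|0}(\nu))\to0$ for all priors $\mu,\nu$. It is \emph{weakly stable} if this holds whenever $\mu$ and $\nu$ are mutually absolutely continuous.

\begin{definition}
For $0\le k\le t$ and $f\in\sB$, the \emph{memory} of $\mS$ is
\[
\Delta_{k,t}(f):=\E_t|\phi_k(X_k)-m|.
\]
The \emph{residual memory} is $\Delta_\infty:=\limsup_{t\to\infty}\sup_{f\in\sB}\Delta_{0,t}(f)$.
\end{definition}

\begin{lemma}\label{lmMemory}
Fix $t\ge1$ and $f\in\sB$.
\begin{itemize}
\item[(a)] $\Delta_{k,t}(f)$ is non-decreasing in $k$.
\item[(b)] Any two priors $\mu,\nu$ have a mixture $\pi_0$ for which
$\Delta_{0,t}(f)\ge\frac12|(f,\Phi_{t|0}(\mu))-(f,\Phi_{t|0}(\nu))|$.
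\item[(c)] If $K^{-1}\pi_0\le\mu\le K\pi_0$, then $|(f,\Phi_{t|0}(\mu))-(f,\pi_t)|\le K^2\Delta_{0,t}(f)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds because $\phi_k(X_k)$ is a martingale under $\Prob_t$. For (b), let $h(x)$ be the mean of $\prod_{k=1}^tg_k(X_k)$ for the signal started at $x$, and take $\pi_0\propto\mu/(h,\mu)+\nu/(h,\nu)$. Then $\Prob_t$ is the average of the smoothing laws with priors $\mu$ and $\nu$. Under these laws, $\phi_0(X_0)$ has means $(f,\Phi_{t|0}(\mu))$ and $(f,\Phi_{t|0}(\nu))$, and Jensen's inequality gives the claim. Part (c) follows from the identity
\begin{equation}\label{eqChange}
(f,\Phi_{t|0}(\mu))-m=\frac{\E_t[\rho(X_0)(\phi_0(X_0)-m)]}{\E_t[\rho(X_0)]},\qquad\rho:=\frac{\sd\mu}{\sd\pi_0},
\end{equation}
since $K^{-1}\le\rho\le K$.
\end{proof}

\begin{remark}\label{rmRandom}
By (c), $\Delta_\infty>0$ as soon as some prior comparable to $\pi_0$ is not forgotten. If the observations are generated by the model, it is enough that $\mu$ and $\pi_0$ be mutually absolutely continuous. Indeed, the numerator in \eqref{eqChange} is at most $K\Delta_{0,t}(f)+\E[(\rho(X_0)-K)_+|Y_{1:t}]$ in absolute value, for every $K>0$. The denominator converges a.s.\ to a positive limit. Letting $t\to\infty$ and then $K\to\infty$, we see that $\Delta_\infty>0$ for almost every record on which $\Phi_{t|0}(\mu)$ and $\pi_t$ fail to merge.
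\end{remark}

\subsection{Algorithms}

For $r>0$, we consider the neighbourhood
\[
\mfB_r(\mS):=\big\{\mS'=\{\pi_0,\kappa,g'\}:\ e^{-r}g_k\le g_k'\le e^rg_k\ \text{ for all }k\ge1\big\}.
\]
Objects associated with $\mS'$ carry a prime. If the potentials are bounded uniformly in time, these sets shrink to $\mS$ as $r\to0$ in the metric $D_{\mathfrak M}$ of \cite{CLM}.

\begin{definition}\label{defAlg}
An \emph{algorithm with $n$ evaluations} draws a random seed. Then, at most $n$ times, it selects a pair $(k,x)$ and receives the value $g_k'(x)$. Finally, it returns an estimate $\hat m$. The selected pairs and the estimate are measurable functions of the seed and of the values received so far. Its \emph{error} on $\mS'$, for given $t$ and $f$, is $\E|\hat m-(f,\pi_t')|$.
\end{definition}

The algorithm may depend in any way on $\mS$, $r$, $t$ and $f$. The definition covers grid and quasi-Monte Carlo methods, as well as particle filters with any resampling rule, look-ahead or Markov chain moves. A bootstrap filter with $N$ particles has made $Nt$ evaluations by time $t$.

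\section{Lower bounds for arbitrary algorithms}\label{sLower}

\subsection{Sensitivity of the filter}

Fix $0\le s<t$ and $f\in\sB$, and put $L:=t-s$. In this subsection and the next, $k$ ranges over $s<k\le t$. Let $\psi_k(x):=1$ if $\phi_k(x)\ge m$, and $\psi_k(x):=-1$ otherwise. Choose functions $b_k\in\sB$ and set
\[
M:=\sum_k\E_t\big[b_k(X_k)\,|\phi_k(X_k)-m|\big].
\]
The main case is $b_k\equiv1$, where $M=\sum_k\Delta_{k,t}(f)$. Other choices are needed only for smooth perturbations. Multiplying each $g_k$ by $1\pm\alpha b_k\psi_k$ changes $m$ into
\[
m_\pm:=\frac{\E_t[f(X_t)W_\pm]}{\E_t[W_\pm]},\qquad W_\pm:=\prod_k\big(1\pm\alpha(b_k\psi_k)(X_k)\big).
\]
The effects of these $L$ changes add up, without cancellation.

\begin{lemma}\label{lmTilt}
If $0<\alpha\le1/(8L)$, then $m_+-m_-\ge\frac32\alpha M$.
\end{lemma}

\begin{proof}
The product telescopes:
\[
W_\pm=1\pm\alpha\sum_k(b_k\psi_k)(X_k)\prod_{s<j<k}\big(1\pm\alpha(b_j\psi_j)(X_j)\big).
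\]
Multiply by $f(X_t)-m$ and take expectations. The first term contributes zero. The $k$th term of the sum depends only on $X_{0:k}$, so by \eqref{eqPhi} we may replace $f(X_t)$ by $\phi_k(X_k)$ in it. Since $\psi_k(\phi_k-m)=|\phi_k-m|$, we obtain
\[
\pm\E_t[(f(X_t)-m)W_\pm]\ge\alpha(1-\alpha)^LM.
\]
Moreover, $\E_t[W_\pm]\le(1+\alpha)^L$ and
\begin{equation}\label{eqRatio}
\Big(\frac{1-\alpha}{1+\alpha}\Big)^L\ge1-2\alpha L\ge\frac34.
\end{equation}
Hence $\pm(m_\pm-m)\ge\frac34\alpha M$, and we add the two inequalities.
\end{proof}

\subsection{Hiding the perturbation}

For each $k$, choose a countable Borel partition of $\mX$ into \emph{cells} on which $\psi_k$ is constant. A \emph{sign field} $\omega$ assigns a sign $\pm1$ to every cell at every time $k$. We write $\omega_k(x)$ for the sign of the cell that contains $x$ at time $k$. For $0<a\le\frac12$, let $\mS^\omega$ be the model with potentials
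\[
g_k^\omega:=g_k\,(1+ab_k\omega_k),\qquad s<k\le t,
\]
all other potentials being unchanged. Let $J$ be the number of times $k$ at which two independent paths with law $\Prob_t$ lie in the same cell, and put
\[
\Xi:=\E\big[(1+2a^2)^J\big]-1.
\]

\begin{lemma}\label{lmHide}
Let $n\ge1$ and $0<\alpha\le\min\{1/(8L),\,a/(4\sqrt n)\}$. For every algorithm with $n$ evaluations, there is a sign field $\omega$ such that the error on $\mS^\omega$ is at least $\frac12\alpha M-3\sqrt\Xi$.
\end{lemma}

\begin{proof}
Put $\gamma:=\alpha/a\le1/(4\sqrt n)$. Let $\mathsf Q_\pm$ be the law under which the signs and the seed are independent and $\omega_k(x)$ has mean $\pm\gamma\psi_k(x)$. Write $\mathsf E_\pm$ for its expectation. The quantity to be estimated on $\mS^\omega$ is
\[
m^\omega=\frac{\E_t[f(X_t)W^\omega]}{\E_t[W^\omega]},\qquad W^\omega:=\prod_k\big(1+a(b_k\omega_k)(X_k)\big).
\]

We first show that $m^\omega$ is close to $m_\pm$ under $\mathsf Q_\pm$. For a fixed path, the factors of $W^\omega$ are independent and $\mathsf E_\pm W^\omega=W_\pm$. Now fix two paths $x$ and $x'$. Their $k$th factors have means in $[1-\alpha,1+\alpha]$, where $\alpha\le\frac18$. The covariance of these two factors lies in $[0,a^2]$ if $x_k$ and $x_k'$ share a cell, and it vanishes otherwise. Therefore
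\[
0\le\operatorname{Cov}_\pm\big(W^\omega(x),W^\omega(x')\big)\le(1+\alpha)^{2L}\big((1+2a^2)^{J(x,x')}-1\big).
\]
Integrating over both paths gives
\[
\mathsf E_\pm\big|\E_t[F(W^\omega-W_\pm)]\big|\le(1+\alpha)^L\sqrt\Xi\qquad\text{for $F=1$ and for $F=f(X_t)$.}
\]
We insert this in the identity
\[
(m^\omega-m_\pm)\,\E_t[W_\pm]=\E_t[f(X_t)(W^\omega-W_\pm)]-m^\omega\,\E_t[W^\omega-W_\pm].
\]
Since $0\le m^\omega\le1$ and $\E_t[W_\pm]\ge(1-\alpha)^L$, inequality \eqref{eqRatio} yields
\begin{equation}\label{eqHomog}
\mathsf E_\pm|m^\omega-m_\pm|\le3\sqrt\Xi.
\end{equation}

Next we show that the algorithm cannot reliably tell $\mathsf Q_+$ from $\mathsf Q_-$. Record the seed and, at each evaluation with $s<k\le t$, the sign of the cell selected. This record determines $\hat m$. Given the record so far, the next sign is either already known or has its original law. In the second case, the relative entropy between its two possible laws is
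\[
\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma^2}{1-\gamma}\le3\gamma^2.
\]
By the chain rule, the relative entropy between the two laws of the record is at most $3n\gamma^2\le3/16$. By Pinsker's inequality, their total variation distance is at most $\sqrt{3/32}<1/3$. The two laws of $\hat m$ thus have a common part of mass at least $2/3$. Integrating the triangle inequality against it, and using Lemma \ref{lmTilt}, we get
\[
\mathsf E_+|\hat m-m_+|+\mathsf E_-|\hat m-m_-|\ge\tfrac23(m_+-m_-)\ge\alpha M.
\]
By \eqref{eqHomog}, the mean of $|\hat m-m^\omega|$ under $\frac12(\mathsf Q_++\mathsf Q_-)$ is at least $\frac12\alpha M-3\sqrt\Xi$. For some $\omega$, the error is at least this mean.
\end{proof}

\subsection{The cost of memory}

\begin{assumption}\label{asAtomless}
For every $k\ge1$, the law $\kappa_k\cdots\kappa_1\pi_0$ of the signal has no atoms.
\end{assumption}

This holds for every prior if the kernels have no atoms, for example if they have Lebesgue densities. It also holds for injective deterministic dynamics with an atomless prior.

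\begin{theorem}\label{thMain}
Let $\mS$ satisfy Assumption \ref{asAtomless}. Let $0<r\le1$, $0\le s<t$, $f\in\sB$ and $n\ge1$. For every algorithm with $n$ evaluations there is a model $\mS'\in\mfB_r(\mS)$, with $g_k'=g_k$ unless $s<k\le t$, such that
\begin{align*}
\E|\hat m-(f,\pi_t')|&\ge\frac1{20}\min\Big\{\frac1{t-s},\frac r{\sqrt n}\Big\}\sum_{k=s+1}^t\Delta_{k,t}(f)\\
&\ge\frac{\Delta_{s,t}(f)}{20}\min\Big\{1,\frac{r(t-s)}{\sqrt n}\Big\}.
\end{align*}
\end{theorem}

\begin{proof}
Take $b_k\equiv1$, $a=r/2$ and $\alpha=\frac18\min\{1/L,r/\sqrt n\}$. Every $\mS^\omega$ belongs to $\mfB_r(\mS)$, and we may assume that $M>0$.

The law of $X_k$ under $\Prob_t$ is absolutely continuous with respect to $\kappa_k\cdots\kappa_1\pi_0$, so it has no atoms. Given $\eta>0$, we can therefore choose cells of probability at most $\eta$ under this law. Then $\Prob(J\ge1)\le L\eta$, and so $\Xi\le2^LL\eta$. For small $\eta$ we have $3\sqrt\Xi\le\alpha M/10$, and Lemma \ref{lmHide} gives an error of at least $\frac25\alpha M$. This is the first inequality. The second follows from Lemma \ref{lmMemory}(a).
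\end{proof}

\begin{corollary}\label{corUnstable}
Assume that the kernels have no atoms and that, for some priors $\mu$ and $\nu$,
\[
\limsup_{t\to\infty}D_{tv}(\Phi_{t|0}(\mu),\Phi_{t|0}(\nu))>\delta>0.
\]
Let $0<r\le1$. For infinitely many $t$, there are $f\in\sB$ and a mixture $\pi_0$ of $\mu$ and $\nu$ with the following property. If an algorithm with $n\ge1$ evaluations has error at most $\epsilon<\delta/40$ throughout $\mfB_r(\{\pi_0,\kappa,g\})$, then
\[
n\ge\Big(\frac{r\delta t}{40\epsilon}\Big)^2.
\]
\end{corollary}

\begin{proof}
By Lemma \ref{lmMemory}(b), we can achieve $\Delta_{0,t}(f)\ge\delta/2$ for infinitely many $t$. Apply Theorem \ref{thMain} with $s=0$.
\end{proof}

\subsection{Smooth perturbations}

The potentials used above oscillate on very small cells. Under two regularity conditions, the cost per step still diverges when we bound any fixed number of derivatives of the perturbation.

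\begin{theorem}\label{thSmooth}
Fix an integer $\ell\ge1$ and constants $B,\delta>0$ and $0<r\le1$. Let $t$ and $f\in\sB$ satisfy $\Delta_{0,t}(f)\ge\delta$. Assume that, for $1\le k\le t$,
\begin{itemize}
\item[(a)] the function $\phi_k$ is $B$-Lipschitz;
\item[(b)] under $\Prob_t$, the law of $X_k$ given $X_{k-1}$ has a Lebesgue density bounded by $B$.
\end{itemize}
Let $N\ge1$. Every algorithm with $Nt$ evaluations has error at least
\[
c\,\min\big\{1,\ \sqrt t\,N^{-1/2-\ell/d}\big\}
\]
on some model with potentials $g_k(1+v_k)$, where each $v_k$ is smooth and its partial derivatives of orders $0,\ldots,\ell$ are bounded by $r/2$. The constant $c>0$ depends only on $d,\ell,B,\delta$ and $r$.
\end{theorem}

\begin{proof}
See Appendix \ref{apSmooth}.
\end{proof}

In this setting, an accuracy better than $c$ requires at least order $t^{d/(d+2\ell)}$ evaluations per step.

\section{Consequences for uniform approximation}\label{sUniform}

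\subsection{A single unfavourable model}

The model found in Theorem \ref{thMain} depends on the horizon and on the budget. This leaves open the possibility that a scheme converges uniformly over time on each nearby model, with a budget that depends on the model. We now exclude it.

An \emph{online scheme with cost $n(\cdot)$} returns, at each time $t$, a random probability measure $\hat\pi_t$. It does so after at most $n(t)\ge1$ evaluations in total, made as in Definition \ref{defAlg} and involving only $g_1',\ldots,g_t'$.

\begin{theorem}\label{thSingle}
Let $\mS$ satisfy Assumption \ref{asAtomless} and $\Delta_\infty>0$, and let $0<r\le1$. Take any countable family of online schemes, each with cost $n(t)=o(t^2)$. There is a single model $\mS'\in\mfB_r(\mS)$ on which every scheme of the family satisfies
\[
\limsup_{t\to\infty}\ \sup_{f\in\sB}\E|(f,\hat\pi_t)-(f,\pi_t')|\ge\frac{\Delta_\infty}{21}.
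\]
\end{theorem}

\begin{proof}
List the schemes so that each appears infinitely often. We construct $g'$ in stages, starting from $g_1'=g_1$. Suppose that $g_1',\ldots,g_u'$ have been chosen. It is enough to extend them up to some time $t>u$ at which the next scheme in the list has error at least $\Delta_\infty/21$, because later choices do not affect that error.

Let $t\to\infty$ along a sequence for which there are $f=f_t\in\sB$ with $\Delta_{0,t}(f)\to\Delta_\infty$, and put $s:=\lfloor t/2\rfloor$. The earlier stages may have reduced the memory, so we first undo their effect. Let
\[
w:=\prod_{k=1}^u\frac{g_k'(X_k)}{g_k(X_k)}\in[e^{-ru},e^{ru}].
\]
By the Markov property, $\E_t[w|X_{k:t}]=w_k(X_k)$ for $u\le k\le t$, where the functions $w_k$ take values in the same interval. These variables form a reverse martingale, so their increments are orthogonal. Hence there is $j\in\{u,2u,\ldots\}$, with $j+u\le s$, such that
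\begin{equation}\label{eqFlat}
\max_{j<k\le j+u}\E_t\big[(w_j(X_j)-w_k(X_k))^2\big]\le\frac{e^{2ru}}{\lfloor s/u\rfloor-1}.
\end{equation}

Define $\mS''\in\mfB_r(\mS)$ by $g_k''=g_k'$ for $k\le u$, by $g_k''=g_kw_k^{-1/u}$ for $j<k\le j+u$, and by $g_k''=g_k$ otherwise. The law of $X_{j:t}$ under $\Prob_t''$ has a density with respect to its law under $\Prob_t$, and this density is proportional to
\[
\prod_{k=j+1}^{j+u}\Big(\frac{w_j(X_j)}{w_k(X_k)}\Big)^{1/u}.
\]
Since $u$ is fixed, this product is uniformly bounded, and it tends to $1$ in probability by \eqref{eqFlat}. The total variation distance between the two laws of $X_{j:t}$ therefore tends to zero. The function $\phi_s$ is the same for $\mS$ and $\mS''$, because their potentials agree after time $s$. It follows that
\[
\Delta_{s,t}''(f)=\Delta_{s,t}(f)+o(1)\ge\Delta_\infty+o(1).
\]

For large $t$ we also have $r(t-s)\ge\sqrt{n(t)}$. Theorem \ref{thMain}, applied to $\mS''$, then gives a model on which the error at time $t$ is at least $\Delta_\infty/21$. This model differs from $\mS''$ only at times $s<k\le t$, where $g_k''=g_k$. Thus it belongs to $\mfB_r(\mS)$, and its first $t$ potentials are the required extension.
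\end{proof}

In particular, consider a method with a tuning parameter $N\in\mathbb N$ and a bounded cost per step for each $N$. Under the hypotheses of Theorem \ref{thSingle}, there are models arbitrarily close to $\mS$ on which it does not converge uniformly over time as $N\to\infty$.

\subsection{Bounded or quadratic cost}

Define
\[
\beta_r(L):=\sup D_{tv}\big(\Phi_{s+L|s}'(\mu),\Phi_{s+L|s}'(\nu)\big),
\]
where the supremum runs over $\mS'\in\mfB_r(\mS)$, $s\ge0$ and all $\mu,\nu$. This quantity is non-increasing in $L$ and non-decreasing in $r$. With $\inf\emptyset:=\infty$, the \emph{stability radius} of $\mS$ is
\[
r_*:=\inf\Big\{r>0:\ \lim_{L\to\infty}\beta_r(L)>0\Big\}.
\]
An unstable filter has $r_*=0$.

Let $C_r(L,\epsilon)$ be the least $n$ with the following property. For all $s\ge0$, all $\mu$ and all $f\in\sB$, some algorithm with $n$ evaluations estimates $(f,\Phi'_{s+L|s}(\mu))$ with error at most $\epsilon$ for every $\mS'\in\mfB_r(\mS)$.

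\begin{theorem}\label{thGap}
Assume that the kernels have no atoms.
\begin{itemize}
\item[(a)] If $0<r<r_*$, then $\sup_LC_r(L,\epsilon)<\infty$ for every $\epsilon>0$.
\item[(b)] If $r>r_*$, there are $c,\epsilon_0,L_0>0$ such that $C_r(L,\epsilon)\ge cL^2/\epsilon^2$ for all $\epsilon<\epsilon_0$ and $L\ge L_0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose $L_1$ with $\beta_r(L_1)\le\epsilon/2$. If $L>L_1$, restarting from $\mu$ at time $s+L-L_1$ changes the answer by at most $\epsilon/2$. It remains to achieve error $\epsilon/2$ on windows of length at most $L_1$.

Draw $N$ independent paths from the nominal smoothing law of the window. Give the $i$th path the weight $V_i:=\prod_k(g_k'/g_k)(X_k^i)\in[e^{-rL_1},e^{rL_1}]$, and let $f_i$ be the value of $f$ at its endpoint. If $m'$ is the exact answer, the variables $V_i(f_i-m')$ are centred. Hence
\[
\E\Big|\frac{\sum_iV_if_i}{\sum_iV_i}-m'\Big|\le\frac{e^{2rL_1}}{\sqrt N}.
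\]
This takes at most $NL_1$ evaluations, and a suitable $N$ does not depend on $L$.

(b) Choose $r'\in(r_*,r)$ with $\varrho:=r-r'\le1$, and let $\beta:=\lim_L\beta_{r'}(L)>0$. By Lemma \ref{lmMemory}(b), for each $L$ we can find potentials from $\mfB_{r'}(\mS)$, a starting time, a prior and a function $f$ for which the memory across the window is at least $\beta/4$. Perturbing these potentials by a factor $e^{\pm\varrho}$ keeps them within a factor $e^{\pm r}$ of $g$. By Theorem \ref{thMain}, accuracy $\epsilon$ with $n$ evaluations requires
\[
\epsilon\ge\frac\beta{80}\min\Big\{1,\frac{\varrho L}{\sqrt{\max\{n,1\}}}\Big\}.
\]
The claim follows with $\epsilon_0=\beta/80$, $L_0=1/\varrho$ and $c=(\beta\varrho/80)^2$.
\end{proof}

\begin{remark}\label{rmUniversal}
Part (a) is the classical windowing argument \cite{DG}, which also applies to the bootstrap filter. Suppose that $\sup g_t'/\inf g_t'\le G$ for all $t$. In one step with $N$ particles, the error grows by at most $N^{-1/2}$ and is then multiplied by at most $G$. The error is therefore at most $\beta_r(L)+LG^L/\sqrt N$ at all times.

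This has the following consequence for kernels without atoms and potentials with uniformly bounded ratios. If $C_r(L,\epsilon)=o(L^2)$ for every $\epsilon>0$, by means of any algorithms whatever, then $r\le r_*$. So the plain bootstrap filter converges uniformly over time on every smaller neighbourhood.
\end{remark}

\section{Examples: the quadratic order is attained}\label{sExample}

\subsection{A signal with a hidden sign}

In the example of \cite[Section 5]{CLM}, a real signal never changes sign, its transitions are symmetric and have densities, and $|X_t|$ is observed in Gaussian noise. Take a symmetric prior with no atom at zero, and $f=\Ind_{[0,\infty)}$. For every observation record, $\phi_k=f$ and $m=\frac12$, so that $\Delta_{k,t}(f)=\frac12$. By Theorem \ref{thMain}, every algorithm with $n$ evaluations has error at least $\frac1{40}\min\{1,rt/\sqrt n\}$ somewhere in $\mfB_r(\mS)$, for $0<r\le1$.

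\subsection{Block models}

We call $\mS$ a \emph{block model} if there are a constant $K\ge1$, an atomless probability measure $\lambda$ and a partition $\mX=A_1\cup\cdots\cup A_q$ such that
\begin{itemize}
\item $\lambda(A_i)\ge1/K$ for all $i$, and $1/K\le g_t\le K$ for all $t$;
\item each $\kappa_t$ has a density with respect to $\lambda$ which, on each rectangle $A_i\times A_j$, either vanishes or takes values in $[1/K,K]$.
\end{itemize}
The pattern of zeros is arbitrary and may change with time. In particular, the signal may be reducible or periodic.

\begin{proposition}\label{propBlock}
For a block model, $C_r(L,\epsilon)\le9K^7e^{2r}L^2/\epsilon^2$ for all $r>0$, $L\ge1$ and $0<\epsilon\le1$.
\end{proposition}

\begin{proof}
See Appendix \ref{apBlock}.
\end{proof}

For block models with $r>r_*$, Theorem \ref{thGap}(b) thus has the exact order in both $L$ and $\epsilon$.

Block models also illustrate Theorem \ref{thSmooth}. Let $A_1$ and $A_2$ be disjoint closed cubes that the signal cannot leave, let $\lambda$ be uniform, and take $f=\Ind_{A_1}$. Then $\phi_k=f$, and conditions (a) and (b) hold with $B$ independent of $t$. Any prior with $\pi_t(A_1)=\frac12$ gives $\delta=\frac12$.

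\subsection{A positive and finite stability radius}

Let $A_1$ and $A_2$ be disjoint unit intervals, and let $g_t\equiv1$. From $A_1$ the signal jumps to a uniform point of $A_1\cup A_2$. From $A_2$ it jumps to a uniform point of $A_2$. This is a block model.

For $\mS'\in\mfB_r(\mS)$, the odds $o_t:=\pi_t'(A_1)/\pi_t'(A_2)\in[0,\infty]$ satisfy
\[
o_t=c_t\,\frac{o_{t-1}}{o_{t-1}+2},\qquad e^{-2r}\le c_t\le e^{2r},
\]
and every such sequence $\{c_t\}$ can occur. If $e^{2r}<2$, the odds tend to zero uniformly. The conditional law of $\pi_t'$ on $A_2$ does not depend on the prior, so $\beta_r(L)\to0$. If $e^{2r}>2$, the choice $c_t=e^{2r}$ has the two fixed points $0$ and $e^{2r}-2$. Hence $r_*=\frac12\log2$. At any sufficiently small fixed accuracy, the cost passes from bounded to order $L^2$ as $r$ crosses this value.

\section{Particle filters on a fixed model}\label{sParticles}

For schemes based on resampling, the model need not be perturbed and atoms are allowed.

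A particle filter with $N$ particles and prior $\mu$ starts from $N$ independent draws from $\kappa_1\mu$. At time $k$, the cloud $\bx=(x^1,\ldots,x^N)$ defines the estimate
\[
\pi_k^{\bx}:=\sum_{i=1}^Nw^i\delta_{x^i},\qquad w^i:=\frac{g_k(x^i)}{\sum_jg_k(x^j)}.
\]
The filter then selects $N$ ancestors and moves them independently according to $\kappa_{k+1}$. The law of the selection depends only on $k$ and $\bx$. It is \emph{unbiased}: the mean number of copies of $x^i$ is $Nw^i$. In \emph{multinomial} resampling, which gives the bootstrap filter, the ancestors are drawn independently.

The clouds $\mathbf X_k$ form a Markov chain whose kernels $\mathsf P_{t|k}$ do not depend on the prior. We set
\[
e_t^N(\mu):=\sup_{f\in\sB}\E\big|(f,\pi_t^{\mathbf X_t})-(f,\Phi_{t|0}(\mu))\big|.
\]
The particle filter \emph{converges uniformly over time} for $\mu$ if $\sup_te_t^N(\mu)\to0$ as $N\to\infty$.

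\begin{assumption}\label{asResample}
For the priors $\mu$ and $\nu$, one of the following holds.
\begin{itemize}
\item[(M)] Resampling is multinomial. We then put $b:=1$ and $\mT:=\{1,2,\ldots\}$.
\item[(U)] Resampling is unbiased and $g_t\le1$ for all $t$. There are $b>0$ and an infinite set $\mT$ of positive integers such that
\begin{itemize}
\item $(g_{k+1},\kappa_{k+1}\Phi_{k|0}(\zeta))\ge b$ for $k\in\mT$ and $\zeta\in\{\mu,\nu\}$;
\item $\inf_{k\in\mT}\inf_x\kappa_{k+1}(\{g_{k+1}\le\eta\}|x)>0$ for every $\eta>0$.
\end{itemize}
\end{itemize}
\end{assumption}

Case (U) allows systematic, stratified and residual resampling. Its last condition holds, for example, if the state noise is additive and a fixed non-zero linear function of the state is observed in additive noise, both noises being Gaussian with fixed non-singular covariances. Some condition on the potentials is necessary. If they are constant, systematic resampling keeps every particle, and the error is at most $N^{-1/2}$ for all kernels.

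The next lemma says that the cloud may collapse onto a single, almost typical, particle. Write $G_kf:=f$ in case (M), and $G_kf(x):=(g_{k+1}f,\kappa_{k+1}(\cdot|x))$ in case (U).

\begin{lemma}\label{lmCollapse}
Let Assumption \ref{asResample} hold, and fix $N$ and $0<\varepsilon<1$. There are $p>0$ and, for $k\in\mT$, kernels $\rho_k(\sd x|\bx)$ of mass at most $1$ and Markov kernels $\Lambda_k(\sd\bx|x)$, such that
\[
\mathsf P_{k+2|k}(\cdot|\bx)\ge p\int\Lambda_k(\cdot|x)\rho_k(\sd x|\bx)
\qquad\text{and}\qquad
\rho_k(A|\bx)\ge(G_k\Ind_A,\pi_k^{\bx})-\varepsilon
\]
for all clouds $\bx$ and all Borel sets $A$.
\end{lemma}

\begin{proof}
See Appendix \ref{apCollapse}.
\end{proof}

\begin{theorem}\label{thResample}
Let Assumption \ref{asResample} hold, and put $D:=\limsup_tD_{tv}(\Phi_{t|0}(\mu),\Phi_{t|0}(\nu))$. Then, for every $N$,
\[
\limsup_{t\to\infty}\big(e_t^N(\mu)+e_t^N(\nu)\big)\ge\frac b6\,D(1-D).
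\]
\end{theorem}

\begin{proof}
Let $D_t$ be the distance between the two filters at time $t$. Put $e_t:=e_t^N(\mu)+e_t^N(\nu)$ and $\bar e:=\limsup_te_t$. Fix $0<\varepsilon<1$ and apply Lemma \ref{lmCollapse}. Decreasing $p$, we may assume that $p=1/(2I)$ for an integer $I$. Choose times $k_1<\cdots<k_I$ in $\mT$, at least two apart, such that $D_k\le D+\varepsilon$ and $e_k\le\bar e+\varepsilon$ for all $k\ge k_1$.

Split the transition from $k_j$ to $k_j+2$ into the lower bound of Lemma \ref{lmCollapse}, which we call a collapse, and a non-negative remainder. For $\zeta\in\{\mu,\nu\}$, let $R_j^\zeta$ be the law of $\mathbf X_{k_j}$ with prior $\zeta$, restricted to the event that no earlier collapse has occurred. Its mass is at least $1-Ip=\frac12$, and it is dominated by the law of $\mathbf X_{k_j}$. The measure $\vartheta_j^\zeta:=\rho_{k_j}R_j^\zeta$ therefore satisfies
\begin{align*}
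\vartheta_j^\zeta(A)&\ge\tfrac12\big(G_{k_j}\Ind_A,\Phi_{k_j|0}(\zeta)\big)-e_{k_j}^N(\zeta)-\varepsilon\\
&\ge\tfrac b2\,\Phi_{l_j|0}(\zeta)(A)-e_{k_j}^N(\zeta)-\varepsilon,
\end{align*}
where $l_j=k_j$ in case (M) and $l_j=k_j+1$ in case (U). Consequently, the largest measure $\vartheta_j$ dominated by both $\vartheta_j^\mu$ and $\vartheta_j^\nu$ has mass
\[
\inf_A\big(\vartheta_j^\mu(A)+\vartheta_j^\nu(\mX\setminus A)\big)\ge\tfrac b2(1-D-\varepsilon)-\bar e-3\varepsilon.
\]

Now let $t\ge k_I+2$ and decompose according to the first collapse. With either prior, the law of $\mathbf X_t$ dominates the measure
\[
p\sum_{j=1}^I\mathsf P_{t|k_j+2}\Lambda_{k_j}\vartheta_j.
\]
Its mass $\chi$ does not depend on $t$, and $\chi\ge\frac b4(1-D-\varepsilon)-\frac12\bar e-\frac32\varepsilon$. Integrate against this measure the inequality
\[
|(f,\Phi_{t|0}(\mu))-(f,\Phi_{t|0}(\nu))|\le|(f,\pi_t^\bx)-(f,\Phi_{t|0}(\mu))|+|(f,\pi_t^\bx)-(f,\Phi_{t|0}(\nu))|.
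\]
This gives $\chi D_t\le e_t$, hence $\chi D\le\bar e$. Letting $\varepsilon\to0$, we obtain $\frac b4D(1-D)\le\frac32\bar e$.
\end{proof}

\begin{corollary}\label{corWeak}
If the particle filter with multinomial resampling converges uniformly over time for each prior, then the optimal filter is weakly stable.
\end{corollary}

\begin{proof}
Theorem \ref{thResample} gives $D\in\{0,1\}$ for every pair of priors. If $K^{-1}\nu\le\mu\le K\nu$, then $\Phi_{t|0}(\mu)\ge K^{-2}\Phi_{t|0}(\nu)$ for all $t$, so $D<1$. Hence the filters from comparable priors merge.

Now let $\mu$ and $\nu$ be mutually absolutely continuous, and let $\epsilon>0$. The priors that are absolutely continuous with respect to $\mu$ form a complete metric space $\mathcal Q$ under $D_{tv}$. The law of the particle system is an $N$-Lipschitz function of the prior, and each $\Phi_{t|0}$ is continuous. The sets
\[
F_N:=\{\zeta\in\mathcal Q:\ \sup_te_t^N(\zeta)\le\epsilon\}
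\]
are therefore closed, and by hypothesis they cover $\mathcal Q$. By Baire's theorem, some $F_N$ contains a ball of $\mathcal Q$, which we may take of diameter at most $\epsilon/N$.

The priors comparable to $\mu$ are dense in $\mathcal Q$, and so are those comparable to $\nu$. Pick one of each kind in this ball, say $\mu'$ and $\nu'$. The laws of their particle systems are within $\epsilon$ of each other, so $D_{tv}(\Phi_{t|0}(\mu'),\Phi_{t|0}(\nu'))\le3\epsilon$ for all $t$. The filters from $\mu$ and $\mu'$ merge, as do those from $\nu$ and $\nu'$. Thus $D\le3\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\section{Conclusions}\label{sConclusions}

We have proved two forms of the principle that unstable filters cannot be approximated at a fixed cost. For signals without atoms, persistent memory forces any algorithm that is accurate on a neighbourhood of the model to make a number of evaluations per step that grows linearly with time. For the bootstrap filter, failure of weak stability already rules out uniform convergence for some prior on the unperturbed model.

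The results have limits. Our cost counts evaluations only, which strengthens the lower bounds but means that the upper bounds do not measure running time. Theorem \ref{thGap} does not cover $r=r_*$, and we have matched its lower bound only for block models. We have not shown that the exponent in Theorem \ref{thSmooth} is optimal. The bounds of Sections \ref{sLower} and \ref{sUniform} do not apply to methods that are valid only for a parametric family of likelihoods, such as the Kalman filter.

\appendix

\section{Proof of Theorem \ref{thSmooth}}\label{apSmooth}

We apply Lemma \ref{lmHide} with $s=0$ and $n=Nt$. Fix a smooth function $\theta:\Real^d\to[0,1]$, compactly supported in $(0,1)^d$, with integral $c_0>0$. Let $h:=h_0N^{-1/d}$, where $h_0>0$ is so small that
\[
h_0\le1,\qquad Bh_0\sqrt d\le\delta/2,\qquad Bh_0^d\le1,\qquad 6\sqrt{Bh_0^d}\le c_0\delta/32.
\]

For each $k$, tile $\Real^d$ by cubes of side $h$, and let $\theta_k$ be the function obtained by placing a rescaled copy of $\theta$ in every cube. Averaged over translations of the tiling, $\theta_k(x)$ equals $c_0$ for every $x$. Since $\Delta_{k,t}(f)\ge\delta$, we can choose the translation so that
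\[
\E_t\big[\theta_k(X_k)\,(|\phi_k(X_k)-m|-\delta/2)_+\big]\ge c_0\delta/2.
\]
If $\psi_k$ is constant on the part of $\mX$ in a cube, we make that part a cell and set $b_k:=\theta_k$ on the cube. Otherwise, we split that part into two cells according to $\psi_k$ and set $b_k:=0$ on the cube. In the second case, (a) gives $|\phi_k-m|\le\delta/2$ there. Hence $M\ge c_0\delta t/2$.

Put
\[
a:=\min\Big\{c_1rh^\ell,\ \tfrac12\sqrt{N/t}\Big\},\qquad
\alpha:=\frac a{4\sqrt{Nt}},\qquad z:=a\sqrt{t/N}.
\]
Here $c_1=c_1(d,\ell)\le\frac12$ is small enough for the functions $v_k:=ab_k\omega_k$ to satisfy the required derivative bounds. We have $z\le\frac12$, $\alpha\le1/(8t)$ and $\alpha M\ge c_0\delta z/8$.

By (b), given the past of two independent paths, the probability that they share a cell at the next time is at most $Bh^d$. Therefore
\[
\Xi\le(1+2a^2Bh^d)^t-1\le\exp(2Bh_0^dz^2)-1\le4Bh_0^dz^2.
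\]
Lemma \ref{lmHide} gives an error of at least $c_0\delta z/16-6\sqrt{Bh_0^d}\,z\ge c_0\delta z/32$. Finally,
$z=\min\{c_1rh_0^\ell\sqrt t\,N^{-1/2-\ell/d},\frac12\}$. \hfill$\Box$

\section{Proof of Proposition \ref{propBlock}}\label{apBlock}

We filter on a random grid, as in the embedded models of \cite{NBR}. The variance is expanded over coincidences of indices, as in \cite{CDG}. After a shift of time we may take $s=0$. Put $B:=K^7e^{2r}$ and let $m'$ be the exact answer.

Let $\mathsf p$ be the density of $X_{1:L}$ under $\Prob_L'$ with respect to $\lambda^{\otimes L}$. Fix all coordinates except $x_k$. On each block, $\mathsf p$ either vanishes or varies by a factor of at most $K^6e^{2r}$. Since blocks have measure at least $1/K$, we get $\mathsf p\le B\int\mathsf p\,\lambda(\sd x_k)$. By iteration, the marginal density $\mathsf p_S$ of the coordinates in any set $S\subseteq\{1,\ldots,L\}$ is at most $B^{|S|}$.

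Let $N:=\lceil8BL/\epsilon^2\rceil$. Draw independent points $U_k^i$ from $\lambda$, for $1\le k\le L$ and $1\le i\le N$, and set
\[
\Gamma(f):=N^{-L}\sum_{i_1,\ldots,i_L}\mathsf p(U_1^{i_1},\ldots,U_L^{i_L})\,f(U_L^{i_L}),\qquad
\hat m:=\frac{\Gamma(f)}{\Gamma(1)},
\]
with $0/0:=0$. The normalising constant of $\mathsf p$ cancels in $\hat m$. Computing $\hat m$ thus takes $NL\le9BL^2/\epsilon^2$ evaluations.

We have $\E\Gamma(f)=m'$ and $\E\Gamma(1)=1$. In $\E[\Gamma(f)^2]$, group the pairs of index sequences by the set $S$ of times at which they agree. The group $S=\emptyset$ contributes at most $(\E\Gamma(f))^2$. Any other group contains at most a fraction $N^{-|S|}$ of the pairs, and each of its terms has mean at most $\int\mathsf p_S^2\,\sd\lambda^{\otimes|S|}\le B^{|S|}$. Hence
\[
\operatorname{Var}\Gamma(f)\le(1+B/N)^L-1\le2BL/N\le\epsilon^2/4,
\]
and the same bound holds for $\Gamma(1)$. Since $0\le\hat m\le1$ and $\hat m\Gamma(1)=\Gamma(f)$, we have
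\[
|\hat m-m'|\le|\Gamma(f)-m'|+|\Gamma(1)-1|.
\]
The error is therefore at most $\epsilon$. \hfill$\Box$

\section{Proof of Lemma \ref{lmCollapse}}\label{apCollapse}

In case (M), all $N$ ancestors have index $i$ with probability $(w^i)^N$, and these events are disjoint. The claim holds with
\[
p:=(\varepsilon/N)^{N-1},\qquad
\rho_k(\cdot|\bx):=\sum_{i:\,w^i\ge\varepsilon/N}w^i\delta_{x^i},\qquad
\Lambda_k(\cdot|x):=\mathsf P_{k+2|k+1}\,\kappa_{k+1}(\cdot|x)^{\otimes N},
\]
because the omitted weights add up to at most $\varepsilon$.

In case (U), put $\eta:=\varepsilon/(2N^2)$, and let $p_0>0$ be the corresponding infimum in Assumption \ref{asResample}. Let $E_j$ be the event that, at time $k+1$, the $j$th particle has potential at least $\varepsilon$ and all the others have potential at most $\eta$. These events are disjoint. On $E_j$, the other particles have total weight at most $1/(2N)$, so their mean total number of copies is at most $\frac12$. With conditional probability at least $\frac12$, the $j$th particle is then the only ancestor selected at time $k+1$.

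Put $\Lambda_k(\cdot|x):=\kappa_{k+2}(\cdot|x)^{\otimes N}$, and let $\tilde x^1,\ldots,\tilde x^N$ be the ancestors selected at time $k$. Since the particles move independently,
\[
\mathsf P_{k+2|k}(\cdot|\bx)\ge\tfrac12p_0^{N-1}\,\E\sum_{j=1}^N\int_{\{g_{k+1}\ge\varepsilon\}}\Lambda_k(\cdot|x)\,\kappa_{k+1}(\sd x|\tilde x^j).
\]
By unbiasedness, $\E\sum_j\kappa_{k+1}(\cdot|\tilde x^j)=N\kappa_{k+1}\pi_k^\bx$. As $g_{k+1}\le1$, both inequalities of the lemma hold with $p:=\frac12p_0^{N-1}$ and
\[
\rho_k(\sd x|\bx):=g_{k+1}(x)\,\Ind_{\{g_{k+1}\ge\varepsilon\}}(x)\,(\kappa_{k+1}\pi_k^\bx)(\sd x).
\]
This completes the proof. \hfill$\Box$

\end{document}
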